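\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\begin{center}
\textbf{MAXIMALLY STRONG ENTROPIC UNCERTAINTY PRINCIPLE FOR ARBITRARILY MANY MEASUREMENTS WITH $2^j$ OUTCOMES, $j$ LARGE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\noindent\textbf{Abstract}: For $m$ projective measurements with $n$ outcomes each, a state-independent lower bound on the sum of the Shannon entropies cannot exceed $(m-1)\log n$. The principle of Krishna and Parthasarathy [\textit{Sankhy\=a Ser. A, 2002}] gives this value for two unbiased measurements, and Wehner and Winter [\textit{J. Math. Phys., 2008}] attained it for $n=2$. We show that it is attained exactly, by measurements of higher rank on a finite dimensional space, whenever $n$ exceeds an absolute constant and either $n$ is a power of $2$ (with $m$ arbitrary) or $m\leq n^{1/11}$. For large powers of $2$ we also construct, on an infinite dimensional space, an infinite sequence of measurements whose entropy deficits add up to at most $\log n$ in every state. As an application we obtain optimal locking of classical information for the same $m$ and $n$.

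\section{Introduction}

Let $\mathcal H$ be a nonzero complex Hilbert space and let $\Omega$ be a set with $n\geq2$ elements. By a \textbf{measurement} we mean a family $P=\{P_a\}_{a\in\Omega}$ of orthogonal projections on $\mathcal H$ with sum $I$. Its \textbf{Shannon entropy} and its \textbf{entropy deficit} at a unit vector $h$ are
\begin{align*}
S_P(h)\coloneqq-\sum_{a\in\Omega}\|P_ah\|^2\log\|P_ah\|^2,\qquad D_P(h)\coloneqq\log n-S_P(h)\geq0,
\end{align*}
where logarithms are natural and $0\log0=0$. In 2002, Krishna and Parthasarathy carried the inequality of Maassen and Uffink \cite{MU} from orthonormal bases to projections of any rank.

\begin{theorem}\cite{KP} (\textbf{Krishna-Parthasarathy Entropic Uncertainty Principle})\label{KPT}
Any two measurements $P,Q$ on a finite dimensional space satisfy
\begin{align*}
S_P(h)+S_Q(h)\geq-2\log\max_{a,b}\|P_aQ_b\|,\qquad\|h\|=1.
\end{align*}
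\end{theorem}

In 2024, Mahesh Krishna \cite{MK} extended Theorem \ref{KPT} to pairs of continuous operator-valued Parseval frames over finite measure spaces. In both papers the overlaps are operators instead of numbers. Our purpose is to find out how much uncertainty this freedom can produce when there are more than two measurements.

Two measurements are called \textbf{unbiased} \cite{TFRBK} if
\begin{align*}
P_aQ_bP_a=\tfrac1nP_a,\qquad Q_bP_aQ_b=\tfrac1nQ_b,\qquad\forall a,b\in\Omega.
\end{align*}
Then $\|P_aQ_b\|=n^{-1/2}$, and the bound in Theorem \ref{KPT} is $\log n$. For $m$ measurements $P^1,\dots,P^m$, a vector in the range of some $P^1_a$ shows that the best inequality one can hope for is
\begin{align}\label{MAX}
\sum_{k=1}^mS_{P^k}(h)\geq(m-1)\log n,\qquad\text{that is,}\qquad\sum_{k=1}^mD_{P^k}(h)\leq\log n.
\end{align}
If \eqref{MAX} holds for every unit vector, Wehner and Winter \cite{WW2} call the relation \textbf{maximally strong} and the measurements \textbf{maximally incompatible}. (The latter term is also used in a non-entropic sense, see \cite{DF}.) In 2008 they obtained such families with two outcomes.

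\begin{theorem}\cite{WW1} (\textbf{Wehner-Winter Entropic Uncertainty Principle})\label{WWT}
The spectral measurements of any $m$ pairwise anticommuting self-adjoint unitary matrices satisfy \eqref{MAX} with $n=2$.
\end{theorem}

The survey \cite{WW2} records examples of \eqref{MAX} only for $m=2$ or $n=2$, and asks whether strong relations exist at all for a constant number of measurements with more outcomes. Pairwise unbiasedness is necessary for \eqref{MAX}, but it is far from sufficient \cite{BW,AMB}. After work of Fawzi, Hayden and Sen \cite{FHS}, the correct leading order was reached in 2016.

\begin{theorem}\cite{ALPZ} (\textbf{Adamczak-Lata{\l}a-Pucha{\l}a-\.Zyczkowski Entropic Uncertainty Principle})\label{ALPZT}
There is an absolute constant $C$ such that, with probability tending to $1$ as $n\to\infty$, the measurements in $m$ independent Haar random bases of $\mathbb C^n$ satisfy
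\begin{align*}
\sum_{k=1}^mS_{P^k}(h)\geq(m-1)\log n-Cm,\qquad\|h\|=1.
\end{align*}
\end{theorem}

For random bases the loss is real. Adamczak, Bednorz, Bednorz and Godlewski \cite{ABBG} recently proved that for fixed $m$ it tends to $(m-1)(1-\gamma)$, where $\gamma$ is Euler's constant. This leaves two questions.
\begin{enumerate}
\item Given an arbitrary $m$, can \eqref{MAX} hold, with no error term, for some $n>2$?
\item Is there a single $n>2$ which works for every $m$, as $n=2$ does in Theorem \ref{WWT}?
\end{enumerate}
Theorem \ref{MAIN} answers both affirmatively. Every sufficiently large $n$ works for all $m\leq n^{1/11}$, and every sufficiently large power of $2$ works for all $m$.

The proof has three parts. First, for unbiased measurements an approximate inequality for fidelities already forces the exact inequality \eqref{MAX}. Second, the outcomes of a measurement can be shuffled by free operators without destroying unbiasedness. Third, $j$ anticommuting families can be joined, along a right-angled Coxeter group, into an unbiased family with $2^j$ outcomes which obeys estimates independent of $m$.

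\section{Maximally Strong Entropic Uncertainty Principle}

From now on $\Omega$ is an abelian group of order $n$. We write $\E$ for the average over $\Omega$, and $\|f\|_p=(\E|f|^p)^{1/p}$. An operator on one factor of a tensor product is identified with its ampliation. Constants implied by $O(\cdot)$ are absolute.

\begin{definition}
For a measurement $P$ and vectors $x,y$, put
\begin{align*}
q_x(a)\coloneqq n\|P_ax\|^2,\qquad g_{x,y}(a)\coloneqq n\langle P_ax,y\rangle-\langle x,y\rangle,\qquad V(x)\coloneqq\|x\|^2-(\E\sqrt{q_x})^2 .
\end{align*}
For the $k$th member of a family we write $q^k_x$, $g^k_{x,y}$, $V_k$, $S_k$ and $D_k$.
\end{definition}

For a unit vector $h$ we have $D_P(h)=\E\, q_h\log q_h$, and $1-V(h)$ is the squared fidelity between the outcome distribution and the uniform one. Distances of this kind were used for uncertainty relations in \cite{FHS,AD}.

The number $\sqrt{V(x)}$ is the $L^2$ distance from $\sqrt{q_x}$ to the constants, and $\|\sqrt{q_x}-\sqrt{q_y}\|_2\leq\|x-y\|$. Hence
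\begin{align}\label{LIP}
\sqrt{V(x)}\leq\sqrt{V(y)}+\|x-y\|.
\end{align}
Also $\E(\sqrt{q_x}-\|x\|)^2=2\|x\|(\|x\|-\E\sqrt{q_x})$ and $(\sqrt s-\sqrt t)^2\leq|s-t|$, so
\begin{align}\label{HEL}
V(x)\leq\E(\sqrt{q_x}-\|x\|)^2\leq\min\{2V(x),\|g_{x,x}\|_1\}.
\end{align}
Our first lemma is a variant, for bounded densities, of the logarithmic Sobolev inequality on the complete graph \cite{DS}.

\begin{lemma}\label{LSI}
If $\|h\|=1$, $M>1$ and $q_h\leq M$, then $D_P(h)\leq(1-M^{-1/2})^{-3}\,V(h)\log M$.
\end{lemma}

\begin{proof}
Let $u=\sqrt{q_h}$, $L=\sqrt M$, $\mu=\E u\leq1$, and
\begin{align*}
b\coloneqq\frac{\E\, u(L-u)}{\E(L-u)}=\frac{\mu L-1}{L-\mu}\in[0,\mu].
\end{align*}
Let $u'$ be the random variable equal to $L$ with probability $\theta=(\mu-b)/(L-b)$ and to $b$ otherwise. It has mean $\mu$. Since $\E(u-b)(L-u)=0$, it also has the same second moment as $u$.

Put $\phi(t)=t^2\log t^2$. Let $Q$ be the polynomial of degree at most two with $Q(L)=\phi(L)$, $Q(b)=\phi(b)$ and $Q'(b)=\phi'(b)$. As $\phi'''>0$ on $(0,\infty)$, the Hermite remainder $\frac16\phi'''(\zeta)(t-b)^2(t-L)$ shows that $\phi\leq Q$ on $[0,L]$. Therefore
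\begin{align*}
D_P(h)\leq\E\, Q(u)=\theta\phi(L)+(1-\theta)\phi(b)\leq\theta M\log M.
\end{align*}
Finally $\theta\leq1/M$ and $b\leq1$, so $V(h)=\theta(1-\theta)(L-b)^2\geq\theta M(1-1/L)^3$.
\end{proof}

\begin{theorem}(\textbf{Exactness Criterion})\label{CRIT}
There are absolute constants $\kappa>0$ and $n_1$ with the following property. Let $n\geq n_1$, and let $\{P^k\}$ be a finite or countable family of pairwise unbiased measurements such that
\begin{align}\label{HYP}
\sum_kV_k(h)\leq1+\frac{\kappa}{\log n}\qquad\text{for all unit vectors }h.
\end{align}
Then $\sum_kD_k(h)\leq\log n$ for all unit vectors $h$, with equality if and only if $h$ lies in the range of some $P^k_a$.
\end{theorem}

\begin{proof}
Take $\varepsilon_0=e^{-553}$ and $\kappa=\varepsilon_0/2$. For large $n$, \eqref{HYP} and Lemma \ref{LSI} with $M=n$ give
\begin{align}\label{CRUDE}
\sum_kV_k(y)\leq2,\qquad\sum_kD_k(y)\leq\log n+1\qquad\text{for all unit vectors }y.
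\end{align}
If $\|P^k_ah\|^2\leq1-\varepsilon_0$ for all $k$ and $a$, then Lemma \ref{LSI} with $M=(1-\varepsilon_0)n$ gives, for large $n$,
\begin{align*}
\sum_kD_k(h)\leq\bigl(1+O(n^{-1/2})\bigr)\Bigl(1+\frac\kappa{\log n}\Bigr)(\log n-\varepsilon_0)<\log n.
\end{align*}
Otherwise $\|P^l_bh\|^2=1-\varepsilon$ for some $l$, $b$ and $0\leq\varepsilon<\varepsilon_0$. If $\varepsilon=0$, then $D_l(h)=\log n$, and all other deficits vanish by unbiasedness. So assume $\varepsilon>0$ and write
\begin{align*}
h=\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,y,\qquad x\in\ran P^l_b,\quad y\in\ker P^l_b,\quad\|x\|=\|y\|=1.
\end{align*}
Then
\begin{align}\label{GAIN}
S_l(h)\geq\varepsilon\log(1/\varepsilon)+\varepsilon S_l(y).
\end{align}

Fix $k\neq l$ and omit it from the notation. Put $g=\operatorname{Re}g_{x,y}$, $z=(x+y)/\sqrt2$ and $r=1-\varepsilon+\varepsilon q_y$. Unbiasedness gives $q_x\equiv1$. Hence
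\begin{align*}
q_h=r+2\sqrt{\varepsilon(1-\varepsilon)}\,g,\qquad g^2\leq q_y,\qquad g=(q_z-1)-\tfrac12(q_y-1).
\end{align*}
Where $q_y\leq4$ we have $\sqrt{q_z}\leq3/\sqrt2$, so $|g|\leq3.2\,|\sqrt{q_z}-1|+1.5\,|\sqrt{q_y}-1|$. Where $q_y>4$ we have $g^2\leq q_y\leq4(\sqrt{q_y}-1)^2$. The Cauchy-Schwarz inequality and \eqref{HEL} now give
\begin{align}\label{CROSS}
\E\, g^2\leq26\,(V(y)+V(z)).
\end{align}
We split the deficit as
\begin{align*}
D(h)=\E\, q_h\log(q_h/r)+\E\, r\log r+\E(q_h-r)\log r .
\end{align*}
Since $\log t\leq t-1$, the first term is at most $\E(q_h-r)^2/r\leq4\varepsilon\,\E\, g^2$. The second is at most $\varepsilon D(y)$ by convexity. The third is at most $\varepsilon\,\E\, g^2+\E\log^2r$. Since $r\geq1/2$ and $t\mapsto(\sqrt t-1)^2$ is convex,
\begin{align*}
\log^2r\leq8(\sqrt r-1)^2\leq8\varepsilon(\sqrt{q_y}-1)^2 .
\end{align*}
Altogether $D(h)\leq\varepsilon\bigl(D(y)+5\,\E\, g^2+16V(y)\bigr)$. Summing over $k\neq l$ and using \eqref{CRUDE} and \eqref{CROSS}, we get
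\begin{align*}
\sum_{k\neq l}D_k(h)\leq\varepsilon\bigl(S_l(y)+1+520+32\bigr).
\end{align*}
With \eqref{GAIN} this yields $\sum_kD_k(h)\leq\log n-\varepsilon\log(1/\varepsilon)+553\,\varepsilon<\log n$.
\end{proof}

To produce families satisfying \eqref{HYP} we use the swap-or-not shuffle of Hoang, Morris and Rogaway \cite{HMR}, with free involutions in place of its random bits.

For $c\in\Omega$ let $(T_cf)(a)=\frac12(f(a)+f(c-a))$. If $\E f=0$, then $\E\, T_cf=0$ and the average of $\|T_cf\|_2^2$ over $c$ is $\frac12\|f\|_2^2$. Put $R\coloneqq\lceil4\log_2n\rceil$. On functions of mean zero, the squared Hilbert-Schmidt norm of $T_{c_R}\cdots T_{c_1}$ therefore has average $(n-1)2^{-R}\leq n^{-3}$. So we can fix $c_1,\dots,c_R$ such that
\begin{align}\label{MIX}
\sum_a\bigl|(T_{c_R}\cdots T_{c_1}p)(a)-\tfrac1n\bigr|\leq\tfrac1n\qquad\text{for every probability vector }p.
\end{align}
For $1\leq\nu\leq R$ let $\Lambda_\nu$ be a free product of groups of order two, with one generator $t_e$ for each orbit $e=\{a,c_\nu-a\}$. It acts on $\ell^2(\Lambda_\nu)$ by left translation. Let $\pi_e$ be the projection onto the span of the reduced words beginning with $t_e$. The $\pi_e$ are mutually orthogonal, and
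\begin{align}\label{PING}
t_e=\pi_et_e+t_e\pi_e .
\end{align}
This is the usual device in Khintchine inequalities for free groups \cite{HP}. Put $\Lambda=\Lambda_1\times\dots\times\Lambda_R$.

\begin{definition}
Let $P$ be a measurement on $\mathcal H$. On $\mathcal H\otimes\ell^2(\Lambda)$ put $P^{(0)}_a=P_a$ and
\begin{align*}
P^{(\nu)}_a\coloneqq P^{(\nu-1)}_a\,\frac{I+t_e}2+P^{(\nu-1)}_{c_\nu-a}\,\frac{I-t_e}2,\qquad e=\{a,c_\nu-a\},\quad t_e\in\Lambda_\nu .
\end{align*}
We call $\widetilde P\coloneqq P^{(R)}$ the \textbf{free shuffle} of $P$. We also put $P_e^{(\nu-1)}=\sum_{a\in e}P_a^{(\nu-1)}$ and $\Pi_\nu\coloneqq\sum_eP^{(\nu-1)}_e\pi_e$, where $e$ runs over the orbits of $a\mapsto c_\nu-a$.
\end{definition}

By induction,
\begin{align}\label{MAGIC}
P^{(\nu)}_a=\sum_bP_b\otimes u^{(\nu)}_{ba},\qquad\sum_au^{(\nu)}_{ba}=I=\sum_bu^{(\nu)}_{ba},
\end{align}
where the $u^{(\nu)}_{ba}$ are projections in the group algebra of $\Lambda_1\times\dots\times\Lambda_\nu$. Thus $u^{(\nu)}$ is a quantum permutation in the sense of Wang \cite{WANG}. In particular each $P^{(\nu)}$ is a measurement and each $\Pi_\nu$ is a projection. When we shuffle a family of measurements, \emph{each member receives its own copy of $\Lambda$}. The new space is $\mathcal H\otimes\ell^2(\bigoplus_k\Lambda)$.

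\begin{lemma}\label{SHUF}
Let $P$ be a measurement on $\mathcal H$, and let $g$ refer to $\widetilde P$.
\begin{enumerate}[\upshape(i)]
\item If a measurement $Q$ on $\mathcal H$ is unbiased to $P$, then it is unbiased to every $P^{(\nu)}$. Hence a pairwise unbiased family stays so after any number of rounds on each member.
\item $\|g_{x,x}\|_1\leq2\|x\|\sum_{\nu=1}^R\|\Pi_\nu x\|+\|x\|^2/n$ for all $x\in\mathcal H\otimes\ell^2(\Lambda)$.
\item Let $E$ be a projection on $\mathcal H$ with $\|P_aE\|^2\leq\beta$ for all $a$. Then $\|\widetilde P_aE\|^2\leq\beta$ for all $a$, and $\|g_{x,x}\|_1\leq(2R\sqrt{2\beta}+1/n)\|x\|^2$ whenever $Ex=x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For fixed $a$ the projections $u_{ba}=u^{(\nu)}_{ba}$ are mutually orthogonal with sum $I$. Hence
\begin{align*}
P^{(\nu)}_aQ_cP^{(\nu)}_a=\sum_bP_bQ_cP_b\otimes u_{ba}=\tfrac1nP^{(\nu)}_a,\qquad Q_cP^{(\nu)}_aQ_c=\tfrac1nQ_c\otimes\sum_bu_{ba}=\tfrac1nQ_c .
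\end{align*}

(ii) Let $\|x\|=1$ and $p_\nu(a)=\|P^{(\nu)}_ax\|^2$. Then
\begin{align*}
p_\nu(a)-(T_{c_\nu}p_{\nu-1})(a)=\tfrac12\bigl\langle(P^{(\nu-1)}_a-P^{(\nu-1)}_{c_\nu-a})t_ex,x\bigr\rangle .
\end{align*}
The operators $t_e$ and $\pi_e$ commute with $P^{(\nu-1)}$. By \eqref{PING} and the Cauchy-Schwarz inequality,
\begin{align*}
\sum_a|p_\nu(a)-(T_{c_\nu}p_{\nu-1})(a)|\leq2\sum_e\|P^{(\nu-1)}_e\pi_ex\|\,\|P^{(\nu-1)}_ex\|\leq2\|\Pi_\nu x\|.
\end{align*}
Each $T_c$ is a contraction of $\ell^1(\Omega)$, and $\|g_{x,x}\|_1=\sum_a|p_R(a)-1/n|$. Now telescope and use \eqref{MIX}.

(iii) By \eqref{MAGIC}, $EP^{(\nu)}_aE=\sum_bEP_bE\otimes u^{(\nu)}_{ba}\leq\beta I$. Consequently $E\Pi_\nu E=\sum_eEP^{(\nu-1)}_eE\,\pi_e\leq2\beta I$, and (ii) applies.
\end{proof}

This is already enough when $m$ is small compared with $n$.

\begin{proposition}\label{FEW}
Let $m\leq n^{1/11}$. The free shuffles of any $m$ pairwise unbiased measurements satisfy $\sum_kV_k(h)\leq1+O(n^{-1/300})$ for all unit vectors $h$.
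\end{proposition}

\begin{proof}
Let $\Pi^k_\nu$ be the projections attached to the $k$th measurement. For $k\neq l$,
\begin{align*}
\Pi^k_\nu\Pi^l_{\nu'}=\sum_{e,e'}P^{k,(\nu-1)}_eP^{l,(\nu'-1)}_{e'}\,\pi^k_e\pi^l_{e'} .
\end{align*}
The projections $\pi^k_e\pi^l_{e'}$ are mutually orthogonal and commute with the other factors. So Lemma \ref{SHUF}(i) gives $\|\Pi^k_\nu\Pi^l_{\nu'}\|\leq4/\sqrt n$.

Let $B_k=\sum_\nu\Pi^k_\nu$, and let $G_k$ be the spectral projection of $B_k$ for the interval $(n^{-1/5},\infty)$. Then $\|G_kG_l\|\leq n^{2/5}\|B_kB_l\|\leq4R^2n^{-1/10}$ for $k\neq l$. The operator $\sum_kG_k$ has the same norm as the block matrix $(G_kG_l)_{k,l}$, whence
\begin{align*}
\sum_k\|G_kh\|^2\leq1+4mR^2n^{-1/10}.
\end{align*}
For $h_k=(I-G_k)h$ we have $\sum_\nu\|\Pi^k_\nu h_k\|\leq\sqrt{R\langle B_kh_k,h_k\rangle}\leq\sqrt R\,n^{-1/10}$. By \eqref{HEL} and Lemma \ref{SHUF}(ii), $V_k(h_k)\leq3\sqrt R\,n^{-1/10}$. By \eqref{LIP} and Minkowski's inequality,
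\begin{align*}
\Bigl(\sum_kV_k(h)\Bigr)^{1/2}\leq\bigl(1+4mR^2n^{-1/10}\bigr)^{1/2}+\bigl(3m\sqrt R\,n^{-1/10}\bigr)^{1/2}.
\end{align*}
The claim follows, since $mn^{-1/10}\leq n^{-1/110}$ and $R=O(\log n)$.
\end{proof}

To remove the restriction on $m$ we must choose the unbiased family with care. Let $n=2^j$ with $j\geq2$, let $\Omega=\mathbb Z_2^j$ and $[j]=\{1,\dots,j\}$, and let $K$ be $\{1,\dots,m\}$ or $\mathbb N$. We think of $K\times[j]$ as a grid with rows $k$ and columns $i$, partially ordered by
\begin{align*}
(k,i)\leq(l,i')\iff k\leq l\ \text{ and }\ i\leq i'.
\end{align*}
Let $W$ be the right-angled Coxeter group generated by involutions $s_{k,i}$, subject only to the relations that \emph{comparable generators commute}. It acts on $\ell^2(W)$ by left translation.

Let $\gamma_{k,i}$ be self-adjoint unitaries on a Hilbert space $\mathcal S$ such that distinct ones anticommute if they are in the same column and commute otherwise. We take for $\mathcal S$ a tensor product of $j$ Clifford modules. It is separable, and finite dimensional if $K$ is finite.

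\begin{definition}
On $\mathcal S\otimes\ell^2(W)$ put $X_{k,i}\coloneqq\gamma_{k,i}\otimes s_{k,i}$. These self-adjoint unitaries commute along rows and anticommute along columns. For $\xi\subseteq[j]$ put $X_{k,\xi}=\prod_{i\in\xi}X_{k,i}$, $s_{k,\xi}=\prod_{i\in\xi}s_{k,i}$ and $\chi_\xi(a)=\prod_{i\in\xi}(-1)^{a_i}$. The \textbf{grid measurements} are
\begin{align}\label{GRID}
P^k_a\coloneqq\prod_{i=1}^j\frac{I+(-1)^{a_i}X_{k,i}}2=\frac1n\sum_{\xi\subseteq[j]}\chi_\xi(a)X_{k,\xi},\qquad k\in K,\ a\in\Omega .
\end{align}
\end{definition}

We study them through the first letters of words, as is done for graph products in \cite{CKL}. With $|\cdot|$ denoting word length, put
\begin{align*}
L(w)=\{(k,i):|s_{k,i}w|<|w|\},\qquad L_k(w)=\{i:(k,i)\in L(w)\}.
\end{align*}
We need two standard facts about Coxeter groups \cite[Chapter 4]{DAVIS}. First, the generators indexed by $L(w)$ generate a finite group. Two incomparable generators generate an infinite dihedral group, so
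\begin{align}\label{CHAIN}
L(w)\text{ is a finite chain in }K\times[j].
\end{align}
Second, if $W'$ is generated by a subset of the generators, every coset $W'w$ contains an element $w_0$ with $|vw_0|=|v|+|w_0|$ for all $v\in W'$. Applied to two commuting generators, this shows that for distinct comparable grid points $\alpha,\alpha'$,
\begin{align}\label{KEEP}
\alpha'\in L(s_\alpha w)\iff\alpha'\in L(w).
\end{align}
In particular $L_k(s_{k,\xi}w)$ is the symmetric difference $L_k(w)\triangle\xi$.

Call row $k$ \textbf{wide} for $w$ if $L_k(w)$ contains both an element $\leq j/2$ and an element $>j/2$. Call it \textbf{exposed} for $w$ if, for some $i\in L_k(w)$, the number $k$ is the least or the greatest element of $\{l:(l,i)\in L(w)\}$. We define four projections, each onto $\mathcal S\otimes\ell^2(\{w:\dots\})$ for the indicated condition on $w$:
\begin{align*}
E_{k,\xi}:\ L_k(w)=\xi,\qquad N_k:\ |L_k(w)|\leq1,\qquad G_k:\ k\text{ is wide},\qquad F_k:\ k\text{ is exposed}.
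\end{align*}

\begin{lemma}\label{COX}
The grid measurements have the following properties.
\begin{enumerate}[\upshape(i)]
\item They are pairwise unbiased.
\item $\sum_kG_k\leq I$, $\sum_kF_k\leq2jI$, and $I-F_k\leq N_k\leq I-G_k$.
\item $\|P^k_aN_k\|^2\leq(j+1)/n$ and $\|P^k_a(I-G_k)\|^2\leq3/\sqrt n$.
\item $(I-F_k)X_{k,\xi}(I-F_k)=0$ whenever $|\xi|\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k<l$ and $\xi\neq\emptyset$. The point $(k,\min\xi)$ lies below $(l,i)$ for every $i\in\xi$, and shares its column with exactly one of these points. So $X_{k,\min\xi}$ anticommutes with $X_{l,\xi}$, and hence $P^k_aX_{l,\xi}P^k_a=0$. Likewise $X_{l,\max\xi}$ anticommutes with $X_{k,\xi}$, and hence $P^l_bX_{k,\xi}P^l_b=0$. Now use \eqref{GRID}.

(ii) If rows $k<l$ were both wide, $L(w)$ would contain points $(k,i)$ and $(l,i')$ with $i>j/2\geq i'$, contradicting \eqref{CHAIN}. Each column makes at most two rows exposed. If $i<i'$ both belong to $L_k(w)$, then by \eqref{CHAIN} no point $(l,i)$ with $l>k$ lies in $L(w)$, so $k$ is exposed. Finally, a wide row has $|L_k(w)|\geq2$.

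(iii) The unitary $X_{k,\eta}$ maps $\ran E_{k,\xi}$ onto $\ran E_{k,\xi\triangle\eta}$. Hence $E_{k,\xi}P^k_aE_{k,\xi}=\frac1nE_{k,\xi}$. By the Cauchy-Schwarz inequality, $\|P^k_a\sum_{\xi\in\mathcal F}E_{k,\xi}\|^2\leq|\mathcal F|/n$ for any collection $\mathcal F$ of subsets of $[j]$. There are $j+1$ subsets with at most one element. At most $2^{\lfloor j/2\rfloor}+2^{\lceil j/2\rceil}\leq3\sqrt n$ subsets lie within one half of $[j]$.

(iv) Suppose that $k$ is exposed neither for $w$ nor for $w'=s_{k,\xi}w$. By (ii), $L_k(w)=\{i\}$, $L_k(w')=\{i'\}$ and $\xi=\{i,i'\}$. By symmetry assume $i<i'$. As $k$ is not exposed, there are $l>k>l'$ with $(l,i)\in L(w)$ and $(l',i')\in L(w')$. By \eqref{KEEP}, both points lie in $L(w_0)$, where $w_0=s_{k,i}w=s_{k,i'}w'$. They are incomparable, contradicting \eqref{CHAIN}.
\end{proof}

\begin{proposition}\label{MANY}
The free shuffles of the grid measurements satisfy
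\begin{align*}
\Bigl(\sum_{k\in K}V_k(h)\Bigr)^{1/2}\leq1+O(j^{5/2}n^{-1/8})
\end{align*}
for all unit vectors $h$, uniformly in $K$.
\end{proposition}

\begin{proof}
In this proof $q^k$, $g^k$ and $V_k$ refer to $\widetilde P^k$. It suffices to let $k$ run over an arbitrary finite subset of $K$. Decompose
\begin{align*}
h=x_k+y_k+G_kh,\qquad x_k=(I-F_k)h,\quad y_k=(F_k-G_k)h .
\end{align*}
By Lemma \ref{COX}(ii), $\sum_k\|G_kh\|^2\leq1$ and $\sum_k\|y_k\|^2\leq\sum_k\|F_kh\|^2\leq2j$. By \eqref{LIP} and Minkowski's inequality, it is enough to prove
\begin{align}\label{GOAL}
\sum_kV_k(x_k+y_k)=O(j^5n^{-1/4}).
\end{align}

\emph{Step 1: estimates for one row.} Put $\delta=20jn^{-1/4}$ and $\rho=\sqrt{12j\delta}$. Since $R=4j$, Lemmas \ref{SHUF}(iii) and \ref{COX}(iii), followed by polarization, give
\begin{align}\label{L1}
\|g^k_{y,y}\|_1\leq\delta\|y\|^2,\qquad\|g^k_{x,y}\|_1\leq2\delta\|x\|\|y\|,\qquad\forall x,y\in\ker G_k .
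\end{align}
Let $x\in\ran N_k$ and $y\in\ker G_k$ be unit vectors. The same lemmas give $q^k_x\leq j+1$, so $|g^k_{x,y}|\leq\sqrt{(j+1)q^k_y}+1$. Where $q^k_y\leq2$ this yields $|g^k_{x,y}|^2\leq2j|g^k_{x,y}|$. Where $q^k_y>2$ it yields $|g^k_{x,y}|^2\leq2(j+1)q^k_y+2\leq8j|g^k_{y,y}|$. Averaging and using \eqref{L1}, we get
\begin{align}\label{L2}
\|g^k_{x,y}\|_2\leq\rho\|x\|\|y\|,\qquad\forall x\in\ran N_k,\ y\in\ker G_k .
\end{align}

\emph{Step 2: the unexposed parts.} For real $f$ on $\Omega$, \eqref{MAGIC} and \eqref{GRID} give
\begin{align}\label{EXP}
\E[f\,g^k_{x,y}]=\sum_{\xi\neq\emptyset}\langle X_{k,\xi}Y_{k,\xi}(f)x,y\rangle,\qquad Y_{k,\xi}(f)\coloneqq\frac1n\sum_{a,b}f(a)\chi_\xi(b)\,u^{(R)}_{ba}.
\end{align}
Here $Y_{k,\xi}(f)$ is self-adjoint and acts on the $k$th copy of $\ell^2(\Lambda)$. The term $\xi=\emptyset$ has cancelled because $Y_{k,\emptyset}(f)=(\E f)I$.

Choose a unit vector $v\in\mathcal S\otimes\ell^2(W)$ in the range of $E_{k,\emptyset}$. For $x=v\otimes\varphi$ and $y=X_{k,i}v\otimes\psi$, only the term $\xi=\{i\}$ survives in \eqref{EXP}, and it equals $\langle Y_{k,\{i\}}(f)\varphi,\psi\rangle$. So \eqref{L2} gives $\|Y_{k,\{i\}}(f)\|\leq\rho\|f\|_2$.

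Now put
\begin{align*}
f_k=g^k_{x_k,x_k},\qquad\sigma^2=\sum_k\|f_k\|_2^2,\qquad Z_{k,i}=X_{k,i}Y_{k,\{i\}}(f_k).
\end{align*}
For fixed $i$ the operators $Z_{k,i}$ are self-adjoint and pairwise anticommuting. Hence $(\sum_kZ_{k,i})^2=\sum_kZ_{k,i}^2\leq\rho^2\sigma^2I$, which is the mechanism behind Theorem \ref{WWT}. By \eqref{EXP} and Lemma \ref{COX}(iv),
\begin{align*}
\sigma^2=\sum_{i,k}\langle Z_{k,i}x_k,x_k\rangle\leq\sum_i\Bigl\langle\sum_kZ_{k,i}h,h\Bigr\rangle+2j\rho\sum_k\|f_k\|_2\|F_kh\|\leq j\rho\sigma\bigl(1+2\sqrt{2j}\bigr).
\end{align*}
Therefore $\sigma\leq4j^{3/2}\rho$.

\emph{Step 3: summation.} Let $h_k=x_k+y_k$. Since $\sum_k\|G_kh\|^2\leq1$, at most one $k$ has $\|h_k\|^2<1/3$. For that index, $V_k(h_k)\leq\delta$ by \eqref{HEL} and \eqref{L1}. For any other $k$ write
\begin{align*}
g^k_{h_k,h_k}=g'+g'',\qquad g'=f_k+2\operatorname{Re}g^k_{x_k,y_k},\quad g''=g^k_{y_k,y_k}.
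\end{align*}
Considering separately the points where $|g'|\geq|g''|$ and where $|g'|<|g''|$, we obtain
\begin{align*}
\Bigl(\sqrt{q^k_{h_k}}-\|h_k\|\Bigr)^2\leq\min\{3(g'+g'')^2,\,|g'+g''|\}\leq12(g')^2+2|g''| .
\end{align*}
By \eqref{HEL}, \eqref{L1} and \eqref{L2}, $V_k(h_k)\leq24\|f_k\|_2^2+(96\rho^2+2\delta)\|y_k\|^2$. Hence
\begin{align*}
\sum_kV_k(h_k)\leq\delta+24\sigma^2+2j(96\rho^2+2\delta)=O(j^4\delta),
\end{align*}
which is \eqref{GOAL}.
\end{proof}

The last ingredient allows us to return to finite dimensions.

\begin{theorem}\cite[Corollary 1.2]{MT} (\textbf{Magee-Thomas Strong Convergence Theorem})\label{MTT}
Let $\Gamma$ be a finitely generated Coxeter group with left regular representation $\lambda$. There are finite dimensional unitary representations $\Phi_N$ of $\Gamma$ such that $\|\Phi_N(z)\|\to\|\lambda(z)\|$ for every $z\in\mathbb C[\Gamma]$.
\end{theorem}

We can now prove the main result.

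\begin{theorem}(\textbf{Maximally Strong Entropic Uncertainty Principle})\label{MAIN}
There is an absolute constant $n_0$ such that the following hold for all $n\geq n_0$.
\begin{enumerate}[\upshape(i)]
\item If $n$ is a power of $2$, there are measurements $P^1,P^2,\dots$ with $n$ outcomes on a separable Hilbert space such that
\begin{align*}
\sum_{k=1}^\infty\bigl(\log n-S_{P^k}(h)\bigr)\leq\log n\qquad\text{for all unit vectors }h.
\end{align*}
\item Let $m\geq2$. If $n$ is a power of $2$, or if $m\leq n^{1/11}$, there are measurements $P^1,\dots,P^m$ with $n$ outcomes on a finite dimensional Hilbert space such that
\begin{align*}
\sum_{k=1}^mS_{P^k}(h)\geq(m-1)\log n\qquad\text{for all unit vectors }h.
\end{align*}
\end{enumerate}
In both cases the measurements are pairwise unbiased, and equality holds if and only if $h$ lies in the range of one of the projections $P^k_a$.
\end{theorem}

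\begin{proof}
Choose $n_0\geq n_1$ so large that, for $n\geq n_0$, Propositions \ref{FEW} and \ref{MANY} both give
\begin{align}\label{ROOM}
\sum_kV_k(h)\leq1+\frac\kappa{2\log n}.
\end{align}

(i) Take the free shuffles of the grid measurements with $K=\mathbb N$. They are pairwise unbiased by Lemmas \ref{COX}(i) and \ref{SHUF}(i), so Theorem \ref{CRIT} applies.

(ii) If $n$ is a power of $2$, shuffle the grid measurements with $K=\{1,\dots,m\}$, and put $\Gamma=W\times\Lambda^m$.

Otherwise take $\Omega=\mathbb Z_n$, let $X$ and $Z$ be the shift and clock matrices on $\mathbb C^n$, and put $U_k=Z^{\otimes(k-1)}\otimes X\otimes I^{\otimes(m-k)}$. Then $U_k^n=I$, and distinct $U_k,U_l$ commute up to a primitive $n$th root of unity. So for $0<t<n$ the power $U_l^t$ maps each eigenspace of $U_k$ onto a different one. Hence the spectral measurements of the $U_k$ are pairwise unbiased. (That arbitrarily large unbiased families exist is known, see \cite{FKN}.) Shuffle these measurements, and put $\Gamma=\Lambda^m$.

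In either case $\Gamma$ is a finitely generated right-angled Coxeter group. The shuffled projections have the form $(\mathrm{id}\otimes\lambda)(p^k_a)$ with $p^k_a\in M_d(\mathbb C)\otimes\mathbb C[\Gamma]$ for some finite $d$, and they satisfy \eqref{ROOM}. Since $\lambda$ is faithful on $\mathbb C[\Gamma]$, the $p^k_a$ themselves satisfy the algebraic relations that define pairwise unbiased measurements. With $\Phi_N$ as in Theorem \ref{MTT}, the matrices $(\mathrm{id}\otimes\Phi_N)(p^k_a)$ therefore form pairwise unbiased measurements for every $N$. By Theorem \ref{CRIT}, it remains to show that they satisfy \eqref{HYP} for some $N$.

Suppose not, and for each $N$ choose a unit vector $h_N$ violating \eqref{HYP}. Along a subsequence, the tuples $(q^k_{h_N})_{k\leq m}$ converge to a tuple $q=(q^k)_{k\leq m}$ with
\begin{align*}
\Psi(q)\coloneqq\sum_k\bigl(1-(\E\sqrt{q^k})^2\bigr)\geq1+\frac\kappa{\log n}.
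\end{align*}
The function $\Psi$ is continuous. It is convex, because $f\mapsto(\E\sqrt f)^2$ is concave on nonnegative functions. So by \eqref{ROOM}, $q$ lies outside the closed convex hull of the tuples $(q^k_h)_k$ that come from unit vectors in the regular representation.

Separate $q$ from that set by real functions $f_1,\dots,f_m$. After adding constants we may assume $f_k\geq0$. For $z=\sum_{k,a}f_k(a)p^k_a$ we obtain
\begin{align*}
\|(\mathrm{id}\otimes\lambda)(z)\|<\sum_k\E[f_kq^k]\leq\limsup_N\|(\mathrm{id}\otimes\Phi_N)(z)\|.
\end{align*}
On the other hand, by Theorem \ref{MTT} the sequence $(\Phi_N)$ defines a $*$-homomorphism from the reduced $C^*$-algebra of $\Gamma$ to the algebra of bounded matrix sequences modulo null sequences. A $*$-homomorphism is completely contractive, so the right side is at most $\|(\mathrm{id}\otimes\lambda)(z)\|$. This contradiction completes the proof.
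\end{proof}

We apply Theorem \ref{MAIN} to the locking of classical information, discovered by DiVincenzo, Horodecki, Leung, Smolin and Terhal \cite{DHLST}. Let a message $\mathsf A\in\Omega$ and a key $\mathsf K\in\{1,\dots,m\}$ be independent and uniformly distributed. A \textbf{locking scheme} encodes $(k,a)$ in a density matrix $\omega_{k,a}$ so that, for each $k$, the $n$ matrices $\omega_{k,a}$ have orthogonal supports. Thus the key unlocks the whole message. The \textbf{accessible information} of the scheme is the supremum of the mutual information $I(\mathsf A,\mathsf K;\mathsf Y)$ over the outcomes $\mathsf Y$ of all finite positive operator-valued measures.

\begin{corollary}\label{LOCK}
Let $n\geq n_0$ and $m\geq2$, and suppose that $n$ is a power of $2$ or that $m\leq n^{1/11}$. Then the least accessible information of a finite dimensional locking scheme is exactly $\frac1m\log n$.
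\end{corollary}

\begin{proof}
In any scheme, decoding as if the key were $1$ gives $I(\mathsf A,\mathsf K;\mathsf Y)\geq I(\mathsf A;\mathsf Y\mid\mathsf K)\geq\frac1m\log n$.

For the converse we follow the reduction in \cite{DHLST}. Take the measurements of Theorem \ref{MAIN}(ii). Taking traces in the unbiasedness relations shows that all $P^k_a$ have the same rank $r$. Put $\omega_{k,a}=P^k_a/r$. Let $\{M_y\}$ be a positive operator-valued measure with nonzero elements, and put $\tau_y=M_y/\operatorname{tr}M_y$. Given $\mathsf Y=y$, the pair $(k,a)$ has probability $\frac1m\operatorname{tr}(P^k_a\tau_y)$. Hence
\begin{align*}
I(\mathsf A,\mathsf K;\mathsf Y)=\sum_y\Pr(\mathsf Y=y)\,\frac1m\sum_kD_k(\tau_y),
\end{align*}
where $D_k(\tau_y)$ is the entropy deficit of the distribution $a\mapsto\operatorname{tr}(P^k_a\tau_y)$. The deficit is convex in the state, so Theorem \ref{MAIN} gives $\sum_kD_k(\tau_y)\leq\log n$.
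\end{proof}

\begin{remark}
The rank $r$ in Theorem \ref{MAIN}(ii) has to grow with $m$, so operator-valued overlaps as in \cite{KP,MK} are essential. Indeed, let $x$ and $y$ be independent uniformly random unit vectors in the ranges of $P^1_a$ and $P^1_b$, where $a\neq b$, and let $h=(x+y)/\sqrt2$. Then $S_1(h)=\log2$. For $k\geq2$ the operator $nP^1_bP^k_cP^1_a$ is unitary between these two ranges. So $q^k_h(c)-1$ is a symmetric random variable in $[-1,1]$ with second moment $1/(2r)$. The even part of $(1+t)\log(1+t)$ is at least $t^2/2$, so $D_k(h)$ has expectation at least $1/(4r)$. Thus \eqref{MAX} forces $r\geq(m-1)/(4\log2)$.
\end{remark}

We note the limits of the method. The constant $n_0$ is very large, and we have given no upper bound for the dimension in Theorem \ref{MAIN}(ii). The theorem says nothing about $3\leq n<n_0$, nor about $m>n^{1/11}$ when $n$ is not a power of $2$.

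\end{document}
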